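\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sub-Optimal Local Minima Exist at Every Depth and Width: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do sub-optimal local minima survive in a neural network however deep and wide it is? Ding, Li and Sun proved that they exist for smooth non-linear activations, generic inputs and suitable labels, provided that the last hidden layer has at least two neurons. Their proof carries a quantitative perturbation estimate through the network one layer at a time.

We give a one-page proof from elementary calculus. The data enter the network only through the product $W_1x$, so one Taylor expansion in this variable treats all layers at once. What remains is to check that one matrix, at one point, is positive definite. Sub-optimality follows by negating the output layer. The proof also removes the condition on the last hidden layer.
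\end{abstract}

\section{Introduction}

Wide networks are often easy to train, and it is tempting to conclude that their losses have no sub-optimal local minima. Yu and Chen \cite{yu} asserted this for wide sigmoid networks with one hidden layer. Ding, Li and Sun \cite{dls,dlsjournal} showed that no such explanation is available in general. Their main theorem \cite[Theorem 1]{dls} produces labels with a sub-optimal local minimum for generic inputs, any depth, and arbitrarily large widths.

The local minimum in that theorem is simply a network whose first-layer weights vanish. The difficulty is to verify that it is a local minimum. The loss is constant along many directions there, so the second-derivative test does not apply. In \cite{dls} the verification is a long induction (the proof of Lemma 2 there). It maintains an inequality for every neuron throughout a neighborhood, and chooses a new radius, growth constant and weight bound for each layer. Is this machinery needed? We show that it is not.

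\subsection{Our Contributions}
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \cite{dls}. It uses the chain rule and Taylor's theorem, and makes no estimate inside the network.
\item The proof needs fewer hypotheses. It drops the requirement $d_H\ge2$ on the last hidden layer and the requirement $\sigma(a)\ne0$ on the activation.
\end{itemize}
Table \ref{tab} compares the two arguments.

\begin{table}[htbp]
\centering\small
\caption{Comparison of the proofs}\label{tab}
\begin{tabular}{p{0.17\textwidth}p{0.37\textwidth}p{0.33\textwidth}}
\toprule
Step & Ding, Li and Sun \cite{dls} & This paper\\
\midrule
Expansion & At every neuron, with error bounds & Once, for the whole network\\
Depth & Induction on inequalities over shrinking neighborhoods & One chain-rule identity at one point\\
Inner weights & Below recursively defined thresholds & All equal to $\sigma'(a)$\\
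Sub-optimality & Rebuild the last hidden layer, using two neurons & Negate the output layer\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussions}
\textbf{What is inherited.} Three ideas come from \cite{dls}: setting $W_1=0$ with all pre-activations equal, prescribing the moments of the residual up to order two, and expanding the square to reduce local minimality to the sign of an inner product. Our contribution is the way this sign is established, together with the shorter final step.

\subsection{Notation, Terminology and Organization}
\textbf{Terminology.} Local minima need not be strict. A local minimum is \emph{sub-optimal} if some other point has strictly smaller loss.

\textbf{Notation.} We write $\one$ for an all-one vector, $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Statement numbers and comparisons refer to the arXiv version \cite{dls}.

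\textbf{Organization.} Section \ref{sec:related} reviews earlier work. Sections \ref{sec:model} and \ref{sec:main} give the model and the theorem. Section \ref{sec:overview} explains the idea, and Section \ref{sec:proof} contains the entire proof. The appendix concerns a regularity hypothesis and is not used in that proof.

\section{Related Works}\label{sec:related}

\subsection{Examples of Sub-Optimal Local Minima}
\textbf{Activations with an affine piece.} Such networks can locally imitate an affine model and inherit its optimum. This mechanism is used in \cite{yun,he,christof,ck} and in \cite[Theorem 2]{dls}. It is unavailable for sigmoid, tanh or softplus.

\textbf{Smooth activations.} Yun, Sra and Jadbabaie \cite{yun} treat a small network on a specific data set. Fukumizu and Amari \cite{fa} obtain local minima by splitting a neuron, and Petzka and Sminchisescu \cite{ps} extend this to examples of deep and wide sigmoid networks. For one hidden layer, Ding, Li and Sun \cite{plateau} classify the split points through a residual-weighted ``inner Hessian''. For the quadratic activation, Kazemipour, Larsen and Druckmann \cite{kld} exhibit local minima with zero first layer and relate them to the semidefiniteness of the residual-weighted second moment of the inputs. The leading term in our expansion is of the same kind. These results do not contain the theorem of \cite{dls}, and we know of no earlier simplification of its proof. See \cite{survey} for an overview of the area.

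\subsection{Other Related Works}
\textbf{Input convex networks.} Non-negative weights and convex non-decreasing activations make a network convex in its input; see Amos, Xu and Kolter \cite[Proposition 1]{icnn}. Identity \eqref{eq:hess} below is a pointwise form of this familiar composition rule, with the signs absorbed into the weights.

\textbf{Proving sub-optimality.} Christof \cite{christof} makes stationary points non-optimal by placing the labels far enough away and using that the attainable outputs form a cone. Christof and Kowalczyk \cite{ck} argue through the absence of supporting half-spaces. Our last step follows this line of thought, but needs none of the approximation results used there.

\section{Network Model}\label{sec:model}

\subsection{Network Structure}
The network has $H\ge1$ hidden layers, layer sizes $d_0,\dots,d_{H+1}\ge1$, and an activation $\sigma:\R\to\R$ applied entrywise. Its parameters are
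\[
\Theta=(W_1,b_1,\dots,W_H,b_H,W_{H+1}),\qquad W_h\in\R^{d_h\times d_{h-1}},\quad b_h\in\R^{d_h}.
\]
On input $t_0=x\in\R^{d_0}$ it computes
\[
t_h=\sigma(W_ht_{h-1}+b_h)\quad(1\le h\le H),\qquad f_\Theta(x)=W_{H+1}t_H .
\]
The entries of $W_ht_{h-1}+b_h$ are the \emph{pre-activations}.

\subsection{Training Data and Training Loss}
Given inputs $X=[x_1,\dots,x_N]\in\R^{d_0\times N}$ and labels $Y=[y_1,\dots,y_N]\in\R^{d_{H+1}\times N}$, the empirical loss is
\[
E(\Theta)=\sum_{n=1}^N\|f_\Theta(x_n)-y_n\|^2 .
\]
We write $X_{(i,:)}\in\R^N$ for the $i$-th row of $X$.

\section{Main Theorem and Discussions}\label{sec:main}

\begin{assumption}\label{ass:data}
The vectors $\one$, $X_{(i,:)}$ $(1\le i\le d_0)$ and $X_{(i,:)}\circ X_{(j,:)}$ $(1\le i\le j\le d_0)$ are linearly independent in $\R^N$.
\end{assumption}

This is the data assumption of \cite{dls}. It forces $N>d_0^2/2+3d_0/2$, hence $N\ge3$, and for such $N$ it holds for almost every $X$.

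\begin{assumption}\label{ass:act}
There is $a\in\R$ such that $\sigma$ is twice differentiable near $a$, $\sigma''$ is continuous at $a$, and $\sigma'(a)\sigma''(a)\ne0$.
\end{assumption}

Every activation that is $C^2$ and non-affine on some interval qualifies. Indeed, $\sigma''\ne0$ on a subinterval, and there $\sigma'$ vanishes at most once.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:act}, for any depth and any widths there are labels $Y\in\R^{d_{H+1}\times N}$ for which $E$ has a sub-optimal local minimum.
\end{theorem}

The main theorem of \cite{dls} is the case $d_H\ge2$ and $\sigma(a)\ne0$.

\textbf{Remark on continuity.} The displayed Assumption 2 of \cite{dls} says only ``twice differentiable''. Continuity of $\sigma''$ is nevertheless part of that result. It is stated in the sentence after the assumption, in the list of contributions and in Table 1 of \cite{dls}, and the proof of Lemma 2 there uses it at $a$. Christof \cite[footnote 1]{christof} likewise describes the result as one on $C^2$ activations. We use continuity only at the point $a$. Appendix \ref{app} shows that the construction of \cite{dls} can fail without it, and that a different construction avoids it when $H=1$. For $H\ge2$ we make no claim without continuity.

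\section{Proof Overview}\label{sec:overview}

We choose the residuals $r_n$ so that $\sum_n r_n\,p(x_n)$ is half the Laplacian of $p$ for every polynomial $p$ of degree at most two. When $W_1$ is small, the network is such a polynomial on the data, up to an error $o(\|W_1\|_F^2)$. If the part of the network after $W_1$ has a positive definite Hessian, the Laplacian is at least a constant times $\|W_1\|_F^2$, so the loss cannot decrease. Positive definiteness is an open condition. It therefore suffices to check it at one point, and perturbations of all the other parameters need no separate treatment.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}
Inner products with linearly independent vectors can be prescribed freely. So Assumption \ref{ass:data} gives $r\in\R^N$ with
\begin{equation}\label{eq:r}
\sum_n r_n=0,\qquad \sum_n r_nx_n=0,\qquad \sum_n r_nx_nx_n^\top=I .
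\end{equation}
Put $\alpha=\sigma'(a)$ and $\beta=\sigma''(a)$. Define $\Theta^*$ by taking $W_1=0$, all entries of $W_2,\dots,W_H$ equal to $\alpha$, all entries of $W_{H+1}$ equal to $\beta$, and the biases that make every pre-activation equal to $a$. For a number $\lambda>0$ to be fixed at the end, set
\begin{equation}\label{eq:labels}
y_n=f_{\Theta^*}(x_n)-\lambda r_n\one,\qquad L(\Theta)=\sum_n r_n\,\one^\top f_\Theta(x_n).
\end{equation}
Since $f_{\Theta^*}$ is constant, $L(\Theta^*)=0$. Expanding the squares gives
\begin{equation}\label{eq:loss}
E(\Theta)-E(\Theta^*)=\sum_n\|f_\Theta(x_n)-f_{\Theta^*}(x_n)\|^2+2\lambda L(\Theta).
\end{equation}

\subsection{Existence of Local Minimum}
By \eqref{eq:loss}, the following lemma makes $\Theta^*$ a local minimum for every $\lambda>0$.

\begin{lemma}\label{lem}
There is $c>0$ such that $L(\Theta)\ge c\|W_1\|_F^2$ for all $\Theta$ near $\Theta^*$.
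\end{lemma}

\begin{proof}
Write $\Theta=(W_1,\eta)$ and $\Theta^*=(0,\eta^*)$. Let $g(u,\eta)$ be the sum of the network outputs when $W_1x$ is replaced by $u\in\R^{d_1}$, so that $\one^\top f_\Theta(x)=g(W_1x,\eta)$. All gradients and Hessians below are taken in $u$.

We first check that $A=\nabla^2g(0,\eta^*)$ is positive definite. At $\eta=\eta^*$, let $s_h(u)$ be the sum of the entries of $t_h$. Then
\[
s_1(u)=\sum_j\sigma(a+u_j),\qquad s_h(u)=d_h\,\sigma\big(a+\alpha[s_{h-1}(u)-s_{h-1}(0)]\big)
\]
for $2\le h\le H$. At $u=0$ the chain rule gives
\begin{equation}\label{eq:hess}
\beta\nabla^2s_1=\beta^2I,\qquad
\beta\nabla^2s_h=d_h\alpha^2\big(\beta\nabla^2s_{h-1}+\beta^2\,\nabla s_{h-1}\nabla s_{h-1}^\top\big).
\end{equation}
Hence every $\beta\nabla^2s_h(0)$ is positive definite, and so is $A=d_{H+1}\beta\nabla^2s_H(0)$. Let $\kappa>0$ be its smallest eigenvalue.

As $(u,\eta)\to(0,\eta^*)$, all pre-activations tend to $a$. So $g$ is twice differentiable near $(0,\eta^*)$. Moreover $\nabla^2g$ is continuous at that point, because its entries are polynomials in the weights and in the values of $\sigma'$ and $\sigma''$ at the pre-activations. For $\Theta$ near $\Theta^*$, Taylor's theorem with Lagrange remainder gives
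\[
g(W_1x_n,\eta)=g(0,\eta)+\nabla g(0,\eta)^\top W_1x_n+\tfrac12(W_1x_n)^\top A_nW_1x_n ,
\]
where $A_n=\nabla^2g(\tau_nW_1x_n,\eta)$ for some $\tau_n\in(0,1)$. Thus $A_n\to A$ as $\Theta\to\Theta^*$. Multiply by $2r_n$ and sum over $n$. By \eqref{eq:r} the constant and linear terms vanish, and
\begin{align*}
2L(\Theta)&=\operatorname{tr}(W_1^\top AW_1)+\sum_n r_n(W_1x_n)^\top(A_n-A)W_1x_n\\
&\ge\Big(\kappa-\sum_n|r_n|\,\|x_n\|^2\,\|A_n-A\|\Big)\|W_1\|_F^2 .
\end{align*}
The bracket tends to $\kappa$ as $\Theta\to\Theta^*$, so $c=\kappa/4$ works.
\end{proof}

\subsection{Sub-Optimality of the Local Minimum}\label{sec:subopt}
By Lemma \ref{lem}, $L(\Theta)>0$ for some $\Theta$. Negating its output matrix $W_{H+1}$ gives a point $\Theta^-$ with $L(\Theta^-)<0$. None of $\Theta^*$, $\Theta^-$ and $L$ depends on $\lambda$. For large $\lambda$, \eqref{eq:loss} therefore gives $E(\Theta^-)<E(\Theta^*)$. This proves Theorem \ref{thm:main}. \qed

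\section{Conclusion}
The theorem of Ding, Li and Sun rests on two elementary facts. Generic data admit a residual that acts as a Laplacian on quadratic polynomials, and a network of any shape can be given a positive definite Hessian in its first pre-activations. One Taylor expansion joins them. As in the original theorem, the labels are chosen to suit the inputs, and the argument says nothing about generic labels.

\appendix
\section{On the Continuity of $\sigma''$}\label{app}

\subsection{The Construction Can Fail Without Continuity}
Let $\sigma(t)=1+t+t^2+4t^4\sin(1/t)$ with $\sigma(0)=1$, and let $a=0$. This function is twice differentiable, with $\sigma'(0)=1$ and $\sigma''(0)=2$. However, $\sigma''(b)=2-4\sin(1/b)+O(|b|)$ is negative for some arbitrarily small $b$.

Take $H=d_0=d_2=1$ and $d_1=2$. Both in \cite{dls} and in Section \ref{sec:proof}, the constructed point has $W_1=0$, zero biases and two equal output weights $v>0$, and the labels have the form \eqref{eq:labels}. Fix a small $b$ with $\sigma''(b)<0$. For small $w$, the nearby network
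\[
x\mapsto\frac{v}{\sigma(b)}\big[\sigma(b+wx)+\sigma(b-wx)\big]=2v+\frac{v\sigma''(b)}{\sigma(b)}w^2x^2+o(w^2)
\]
changes the loss by $2\lambda v\sigma''(b)w^2/\sigma(b)+o(w^2)$, by \eqref{eq:loss}. This is negative for small $w\ne0$, so the constructed point is not a local minimum.

\subsection{One Hidden Layer Without Continuity}
\begin{proposition}
Let $H=1$ and let Assumption \ref{ass:data} hold. If $\sigma$ is twice differentiable near $a$ and $\sigma(a)\sigma''(a)\ne0$, then the conclusion of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
Negating $\sigma$ and the output weights if necessary, assume $\sigma''(a)>0$. Let $J\ni a$ be an open interval on which $\sigma$ is twice differentiable and has no zero. With $r$ as in \eqref{eq:r}, put $k(w,b)=\sum_nr_n\sigma(w^\top x_n+b)$. For each fixed $b\in J$,
\[
k(w,b)=\tfrac12\sigma''(b)\|w\|^2+o(\|w\|^2).
\]
Derivatives have the intermediate value property, so $\sigma''(b)>0$ for uncountably many $b\in J$. Hence there are a rational $\epsilon>0$ and an uncountable set $B\subset J$ such that, for $b\in B$ and $0<\|w\|\le\epsilon$, we have $k(w,b)>0$ and $w^\top x_n+b\in J$ for all $n$.

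Choose a non-isolated point $b'$ of $B$. By compactness, $k(w,b)>0$ whenever $\|w\|=\epsilon$ and $b$ lies in a small interval around $b'$. Choose $b''\in B\setminus\{b'\}$ in this interval, and let $K$ be the cylinder of all $(w,b)$ with $\|w\|\le\epsilon$ and $b$ between $b'$ and $b''$, endpoints included. Then $k\ge0$ on the boundary of $K$, and $k=0$ on its axis $w=0$. The function $q(w,b)=|\sigma(w^\top x_1+b)|$ is positive on $K$. So the minimum $\mu\le0$ of $k/q$ on $K$ is attained at some interior point $p$.

Replace $r_1$ by $r_1-\mu\operatorname{sign}\sigma(a)$. This replaces $k$ by $k-\mu q$, which is non-negative on $K$, zero at $p$, and positive on the part of $K$ where $\|w\|=\epsilon$. Let $\Theta^*$ give every hidden neuron the weights and bias $p$, with all output weights equal to $1$. Define $Y$ and $L$ by \eqref{eq:labels} using the new $r$. Then $L(\Theta^*)=0$ and $L\ge0$ near $\Theta^*$, so \eqref{eq:loss} holds and $\Theta^*$ is a local minimum. Since $L$ is positive somewhere, the argument of Section \ref{sec:subopt} makes $\Theta^*$ sub-optimal for large $\lambda$.
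\end{proof}

\end{document}
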